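# Limits of Minimization for Reformulated Grammar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GRAMMAR constraint on $n$ variables can be reformulated as a layered deterministic automaton, which can then be minimized. We ask how much this is guaranteed to save over the complete prefix tree, when the grammar is fixed and the variables are read in their given order. For deterministic context-free languages, we prove that the saving is always exponential. For unambiguous grammars it need not be. We construct one unambiguous grammar over $\{0,1\}$ whose minimal automata have $2^{n-O(\log^c n)}$ states, for a constant $c$. All but the last $O(\log^c n)$ layers keep at least half the nodes of the prefix tree. We also prove that this number of layers cannot be logarithmic: for every unambiguous grammar it eventually exceeds $\log^{1+\delta}n$ for some $\delta>0$. An ambiguous grammar can achieve $O(\log n)$.

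## 1 Introduction

Formal languages give modellers a convenient way to describe rules on sequences of decisions. The REGULAR constraint [12] uses an automaton for this purpose, and the GRAMMAR constraint [13,14] uses a context-free grammar. Katsirelos, Narodytska and Walsh [9] showed how to turn the second into the first. They unfold the grammar at the required length, simplify, determinize and minimize. The resulting automata are small on their rostering problems, although palindromes show that they can have about $2^{n/2}$ states. Even that is far fewer than the $2^{n+1}-1$ nodes of the tree that simply remembers every prefix.

We study how far any reformulation into a deterministic automaton can improve on this tree. Throughout, the grammar and the variable order are fixed. The strongest earlier lower bound we know is due to Glaister and Shallit [7]. For each $\epsilon>0$, they give a context-free language that needs $\Omega(2^{(1-\epsilon)n})$ states on words of length at most $n$. This leaves room for an exponential saving for every grammar.

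We prove three results. First, a single *unambiguous* grammar limits the saving to a quasi-polynomial factor (Theorem 1). Second, for every unambiguous grammar, minimization removes most of the tree in each of the last $\log^{1+\delta}n$ layers (Theorem 2). This fails for ambiguous grammars. Third, every deterministic language does admit an exponential saving (Theorem 3). The first two results come from a connection between unambiguous parsing and distances in long-range percolation. All three are asymptotic, and we have not optimized the constants.

## 2 Background

Let $L$ be the language of a grammar over an alphabet $\Sigma$ of size $d\ge2$. The GRAMMAR constraint requires $X_1\cdots X_n\in L$. We take every domain to be $\Sigma$. Reducing domains cannot enlarge the minimal automaton, so our upper bounds on size also hold for smaller domains. Logarithms are to base 2, and $x[p,q)$ denotes $x_p\cdots x_{q-1}$.

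A grammar is *unambiguous* if no word has two derivation trees. A language is *deterministic* if a deterministic pushdown automaton accepts it. A *prefix code* is a set of nonempty words, none of which is a proper prefix of another.

The *residual* of $x\in\Sigma^{n-k}$ is $\{y\in\Sigma^k:xy\in L\}$. Let $w(n,k)$ be the number of distinct residuals. By the Myhill–Nerode theorem, this is the width of the minimal layered deterministic automaton (DFA) when $k$ variables remain. We count a dead state in each layer that has one. Put $\mathrm{size}(n)=\sum_{k=0}^n w(n,k)$. For every language,

$$w(n,k)\le\min\{d^{n-k},\,2^{d^k}\},\tag{1}$$

and hence $\mathrm{size}(n)=O(d^n/n)$.

The *horizon* $h(n)$ is the least $k$ with $w(n,k)\ge d^{n-k}/2$. Since $w(n,k)\le d\,w(n,k+1)$, a layer keeps at least half the nodes of the prefix tree exactly when $k\ge h(n)$. We have $\mathrm{size}(n)\ge d^{n-h(n)}/2$, and (1) gives $h(n)=\Omega(\log n)$.

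## 3 An unambiguous grammar that resists minimization

For a short horizon, a short suffix must be able to ask about any part of a long prefix. We let the suffix list a sequence of moves through the prefix (Section 3.1). We then choose the moves (Section 3.2). Finally, we show that every position of a random prefix is reached in polylogarithmically many moves (Sections 3.3–3.5).

### 3.1 Suffixes as addresses

Call the blocks in $\Gamma=\{0,1\}^b$ *symbols*. Let $C_1,\dots,C_r\subseteq\Gamma^+$ be prefix codes with unambiguous grammars, including the singleton $\{a\}$ for every $a\in\Gamma$. Choose distinct binary words $\langle0\rangle,\dots,\langle r\rangle$ of a common length $\ell$. The *address grammar* is

$$S\to C_i\,S\,\langle i\rangle\quad(1\le i\le r),\qquad S\to U\langle0\rangle,\qquad U\to0U\mid1U\mid\varepsilon.$$

It generates the words $u_1\cdots u_t\,v\,\langle0\rangle\langle i_t\rangle\cdots\langle i_1\rangle$ with $u_j\in C_{i_j}$ and $v$ arbitrary. Reading blocks of $\ell$ bits from the right, up to the first $\langle0\rangle$, recovers $i_1,\dots,i_t$. The prefix property then determines $u_1,\dots,u_t$. The grammar is therefore unambiguous.

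In a word $z$ over $\Gamma$, there is a *move* from position $p$ to position $q$ if $z[p,q)$ belongs to some $C_i$. In particular, there is always a *unit move* from $p$ to $p+1$.

**Lemma 1.** *Let $x\in\Gamma^m$, and suppose that every position $q<m$ is reachable from $0$ in at most $D$ moves. If $k\ge\ell(D+2)$, no other word of $\Gamma^m$ has the same residual on suffixes of $k$ bits.*

*Proof.* Let $x'$ first differ from $x$ at position $q$. List the moves that reach $q$ in $x$, followed by the move $\{x_q\}$. Encode this list as above, and pad it on the left to $k$ bits. This suffix is accepted after $x$. After $x'$, the same moves are forced up to $q$, and the last move fails. ∎

*Example 1.* Addressing is easy if we allow ambiguity. Take $b=1$, and add the move language $\{0,1\}^*$, which is not a prefix code. Let $t=\lceil3\log n\rceil$. Unpadded suffixes of length $\ell(t+3)$ reveal the first $t+2$ bits of $x$ and its set of factors of length $t+1$. With probability at least $1-n^22^{-t}$, a random $x$ has no repeated factor of length $t$. It can then be rebuilt bit by bit, as in sequencing by hybridization [4]. Hence $h(n)=O(\log n)$. This grammar is ambiguous because a factor may occur twice.

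### 3.2 Jumps by nested returns

Take $b=48$. A symbol has four *tracks*, each with six *rows* of two bits. The difference of the two bits is the *step* of that row. In a random symbol the steps are independent, and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

A *first return* is a nonempty sequence of steps with sum zero, in which no nonempty proper prefix has sum zero. For each track $g$, let $J^g_0=\Gamma$. For $1\le i\le6$, let $J^g_i$ consist of the words $u_1\cdots u_t$ with all $u_j\in J^g_{i-1}$ such that the steps in row $i$ of track $g$ of the first symbols of $u_1,\dots,u_t$ form a first return.

By induction, each $J^g_i$ is a prefix code with an unambiguous grammar. Indeed, the first returns form a prefix code with the unambiguous grammar

$$F\to0\mid{+}P{-}\mid{-}Q{+},\qquad P\to\varepsilon\mid0P\mid{+}P{-}P,\qquad Q\to\varepsilon\mid0Q\mid{-}Q{+}Q.$$

For each terminal, we substitute the words of $J^g_{i-1}$ whose first symbol has that step in row $i$. Intersection with a regular language preserves unambiguity, and factorization over a prefix code is unique.

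Let $G^*$ be the address grammar for the singletons and the four codes $J^g_6$. A move that uses $J^g_6$ is a *$g$-jump*.

Let $z$ be an infinite sequence of independent uniform symbols. The *level* $W_g(p)$ is the sum of the steps in row 1 of track $g$ in $z[0,p)$. We use standard facts about this lazy random walk. Its first return time has generating function $\varphi(\xi)=1-\sqrt{1-\xi}$. The probability of being at zero at time $t$ equals the probability of no return up to time $t$. Both are $\pi_t=\binom{2t}{t}4^{-t}$. We have $\pi_t\le1/\sqrt{t+1}$, and $\pi_t\ge1/(2\sqrt t)$ for $t\ge1$.

Let $p=v_0<v_1<\cdots$ be the visits to level $W_g(p)$ from $p$ onwards. These are the boundaries of the successive $J^g_1$ factors. So the $g$-jump from $p$ ends at $v_\tau$, where $\tau$ depends only on rows 2–6 of track $g$ at $v_0,v_1,\dots$. Each further row groups the factors by an independent first return. Thus $\tau$ has generating function $\varphi^{\circ5}(\xi)=1-(1-\xi)^\gamma$ with $\gamma=1/32$, and

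$$\Pr[\tau=t]=\frac\gamma t\prod_{i=1}^{t-1}\Bigl(1-\frac\gamma i\Bigr)=\Theta(t^{-1-\gamma}).\tag{2}$$

This tail is very heavy, and jumps on different levels consult different bits. A small set of positions on distinct levels is therefore likely to contain the start of a long jump.

### 3.3 Regularity of the walks

Let $n$ be large and $\lambda=\lceil\log^2n\rceil$. Call a probability *negligible* if it is $e^{-\Omega(\lambda)}$, with an absolute implied constant. A sum of polynomially many negligible probabilities is negligible.

**Lemma 2.** *Except with negligible probability, the following hold within $[0,n]$ on all tracks.*

- *(R1) Each level is visited at most $\lambda\sqrt{q-p}$ times in $(p,q]$.*
- *(R2) $|W_g(q)-W_g(p)|\le\lambda\sqrt{q-p}$ for $p\le q$.*
- *(R3) For $g\ne g'$, the pair $(W_g,W_{g'})$ takes each value at most $\lambda^2$ times.*
- *(R4) For integers $r\ge1$, if a level is visited at least $\lambda r$ times in an interval, then each level within distance $r$ of it is visited at least $r$ times there.*

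*Proof.* By a union bound, it suffices to treat fixed positions and levels.

For (R1), each visit is the last in $(p,q]$ with conditional probability at least $1/(2\sqrt{q-p})$. Property (R2) is Hoeffding's inequality.

For (R3), the expected number of returns to a pair of levels within $n$ steps is at most $\sum_{t\le n}\pi_t^2\le\lambda/2$. So $\lambda$ further returns have probability at most $1/2$. By the strong Markov property, $\lambda^2$ returns have probability at most $2^{-\lambda}$.

For (R4), observe the walk only at two levels $u\ne u'$ with $|u-u'|\le r$. By gambler's ruin, we see a symmetric two-state Markov chain that switches with probability $\eta=1/(4|u-u'|)$. From either state, the expected number of visits to $u'$ in $12r$ steps of this chain is at least

$$\sum_{i=1}^{12r}\frac{1-(1-2\eta)^i}{2}\ge6r-\frac1{4\eta}\ge5r.$$

Hence such a block contains $r$ visits to $u'$ with conditional probability at least $1/3$. An interval with $\lambda r$ visits to $u$ contains at least $\lambda/12-2$ consecutive blocks, counted from its first visit to $u$. The probability that these all fail is negligible. ∎

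Let $V_g(p,q)$ count the visits to level $W_g(p)$ in $(p,q]$. Under (R1)–(R4), for integers $N\ge1$ and $q\le n$,

$$V_g(p,q)\ge\lambda^3N\ \text{ and }\ p\le x\le p+N^2\quad\Longrightarrow\quad x<q\ \text{ and }\ V_g(x,q)\ge N.\tag{3}$$

To see this, note that (R1) gives $q>p+N^2$. By (R2), the levels of $p$ and $x$ differ by at most $\lambda N$. By (R4), the level of $x$ has at least $\lambda^2N$ visits in $(p,q]$. By (R1), at most $\lambda N$ of these lie in $(p,x]$.

Say that $p$ is *$N$-open towards $q$* if $V_g(p,q)\ge\lambda^3N$ on at least two tracks. This depends only on $z[p,q)$, and remains true if $q$ increases.

A return time truncated at $t$ has mean $\sum_{i<t}\pi_i\le2\sqrt t$. Markov's inequality for a sum of $N$ truncated return times gives $\Pr[V_g(p,p+t)<N]\le2N/\sqrt t$. A position that is not open fails on three independent tracks, so

$$\Pr[p\text{ is not }N\text{-open towards }p+t]\le32\,(\lambda^3N)^3\,t^{-3/2}.\tag{4}$$

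**Lemma 3.** *Except with negligible probability, for all positive integers $N,q\le n$, the positions $p<q$ that are not $N$-open towards $q$ lie in at most $\lambda^{20}$ of the intervals $[iN^2,(i+1)N^2)$.*

*Proof.* If the left end of an interval is $\lambda^3N$-open towards $q$, then by (3) all its positions are $N$-open. Let $q'$ be the largest multiple of $N^2$ not exceeding $q$. Let $Z$ count the multiples of $N^2$ in $[0,q')$ that are not $\lambda^3N$-open towards $q$. It suffices to show $Z<\lambda^{20}$.

Suppose $p_1<\dots<p_\lambda$ are all counted by $Z$, and put $p_{\lambda+1}=q'$. Then no $p_i$ is $\lambda^3N$-open towards $p_{i+1}$. These $\lambda$ events are independent. Summing (4) over the possible gaps gives

$$\mathbb E\binom Z\lambda\le\Bigl(32\lambda^{18}\sum_{t\ge1}t^{-3/2}\Bigr)^\lambda\le(84\lambda^{18})^\lambda.$$

Since $\binom{\lambda^{20}}\lambda\ge\lambda^{19\lambda}$, we get $\Pr[Z\ge\lambda^{20}]\le(84/\lambda)^\lambda$. ∎

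### 3.4 Growing the reachable set

Define

$$a_0=\lambda^7,\quad a_{j+1}=a_j^{5/4},\qquad s_j=a_j^{24},\qquad m_0=a_0^4,\quad m_{j+1}=2m_j+1.$$

We only use indices with $s_j\le n$. For these, $(5/4)^j\le\log n$, and so $m_j+1=2^j(m_0+1)\le\lambda^{30}$.

Let $B_j(p)$ be the set of positions in $[p,p+s_j]$ reachable from $p$ in at most $m_j$ moves. Call $p$ *$j$-rich* if $|B_i(p)|\ge a_i^4$ for all $i\le j$. This depends only on the $\lfloor s_j\rfloor$ symbols starting at $p$. Its probability $\rho_j$ does not depend on $p$. Unit moves give $\rho_0=1$.

The next lemma shows that a rich and open position leads to many other rich positions.

**Lemma 4.** *Let $j'\in\{j,j+1\}$ satisfy $s_{j'}\le n$ and $\rho_{j'}\ge1/2$. Fix $p<q\le n$ and an integer $N$ with $a_j^2\sqrt{s_{j'}}\le N\le a_j^{22}$. Except with negligible probability, the following holds. If $p$ is $j$-rich and $N$-open towards $q$, then $[p+N^2/(4\lambda^2),\,q]$ contains at least $a_j$ positions that are $j'$-rich, pairwise more than $s_{j'}$ apart, and reachable from $p$ in at most $m_j+1$ moves.*

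*Proof.* Write $a=a_j$, $s=s_{j'}$ and $M=\lceil4a\rceil$. Fix a track $g$. A *leader* is a position of $B_j(p)$ whose level differs from that of every earlier position of $B_j(p)$. Let $x_1<x_2<\cdots$ be the leaders, and let $\tau_i$ be the value of $\tau$ for the $g$-jump from $x_i$. Let $Y_g$ be the set of endpoints of those jumps that have $N/2<\tau_i\le N$. We first prove two claims, without conditioning on $p$ being rich or open.

*Claim 1. Except with negligible probability, if (R1) holds on track $g$ and at least $a^2/\lambda$ leaders have $V_g(x_i,q)\ge N$, then $Y_g$ contains $M$ positions pairwise more than $s$ apart.*

The leaders themselves depend on jumps, so we expose the randomness in a particular order. Generate $z$ from left to right, taking rows 2–6 of track $g$ from independent random tapes. Use the next entry of tape $i$ at $x_i$ and at every later visit to its level. Use tape 0 elsewhere. The tape used at position $x$ is determined by $z[0,x)$, so $z$ is still uniform.

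Condition on row 1 of track $g$, assumed to satisfy (R1), on the other tracks, and on tape 0. Reveal tapes $1,2,\dots$ in turn, each in full. Before tape $i$ is revealed, we know whether $x_i$ exists, where it is, and where the jumps of the earlier leaders end. The value $\tau_i$ depends only on tape $i$, so it has law (2).

For each leader with $V_g(x_i,q)\ge N$, keep its endpoint if $N/2<\tau_i\le N$ and it is more than $s$ from all endpoints kept so far. Suppose fewer than $M$ have been kept. By (R1), they exclude at most $M\lambda\sqrt{3s}\le N/4$ values of $\tau_i$ in $(N/2,N]$. The conditional probability of keeping the next endpoint is thus $\Omega(N^{-\gamma})=\Omega(a^{-11/16})$. Over $a^2/\lambda$ trials these bounds sum to $\Omega(a^{21/16}/\lambda)$, which exceeds $2M$ because $a\ge\lambda^7$. A Chernoff bound gives failure probability $e^{-\Omega(a)}$.

*Claim 2. Except with negligible probability, if $Y_g$ contains $M$ positions pairwise more than $s$ apart, then it contains at least $a$ such positions that are $j'$-rich.*

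Let $y_1=\min Y_g$, and let $y_{i+1}$ be the least element of $Y_g$ greater than $y_i+s$. Under the hypothesis, this greedy sequence has at least $M$ terms. Whether $y\in Y_g$ is determined by $z[0,y)$, so each $y_i$ is a stopping time. The richness of $y_i$ is decided before $y_{i+1}$. Hence each $y_i$ that exists is $j'$-rich with conditional probability $\rho_{j'}\ge1/2$, given the earlier outcomes. A Chernoff bound again gives failure probability $e^{-\Omega(a)}$.

Now assume (R1)–(R4) and both claims for all four tracks. Let $p$ be $j$-rich, and $N$-open on tracks $g$ and $g'$. As $s_j\le N^2$, (3) shows that every $x\in B_j(p)$ has $V_g(x,q)\ge N$ and $V_{g'}(x,q)\ge N$. By (R3), the positions of $B_j(p)$ take at least $a^4/\lambda^2$ pairs of levels. So one of the two tracks has at least $a^2/\lambda$ leaders.

The claims give $a$ separated rich endpoints on this track. Each is at most $q$, since $\tau_i\le N$. Each is at least $N^2/(4\lambda^2)$ beyond its leader, by (R1) and $\tau_i>N/2$. ∎

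**Lemma 5.** *If $s_j\le n$, then $\rho_j\ge1/2$.*

*Proof.* Suppose $\rho_j\ge1/2$ and $s_{j+1}\le n$. Apply Lemma 4 with $j'=j$, $p=0$, $N=\lceil a_j^{14}\rceil$ and $q=\lceil a_j^{29}\rceil$. By (4), position 0 fails to be $N$-open with probability $O(\lambda^9a_j^{-3/2})$.

The lemma supplies $a_j$ rich positions $y$ whose sets $B_j(y)$ are disjoint. Together these sets contain at least $a_j^5=a_{j+1}^4$ positions. Each of them is at most $q+s_j\le a_j^{30}=s_{j+1}$, and is reachable from 0 in at most $2m_j+1$ moves. Therefore

$$\rho_{j+1}\ge\rho_j-O(\lambda^9a_j^{-3/2})-e^{-\Omega(\lambda)}.$$

As $a_{j+1}\ge2a_j$, the losses sum to $O(\lambda^{-3/2})$. The result follows by induction from $\rho_0=1$. ∎

### 3.5 Reaching every position

**Lemma 6.** *Except with negligible probability, every $q\le n$ is reachable from $0$ in $O(\lambda^{258})$ moves.*

*Proof.* Assume the conclusions of Lemmas 2 and 3, and that of Lemma 4 for all admissible parameters. Lemma 5 supplies the hypothesis on $\rho_{j'}$.

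Let $N_0$ be the least power of two that is at least $a_0^{17}$. For $N\ge N_0$, let $j(N)$ be the largest $j$ with $a_j^{17}\le N$. Then $j(N_0)=0$ and $j(2N)\le j(N)+1$.

We maintain a power of two $N\ge N_0$ and a $j(N)$-rich position $p\le q$. Start with $N=N_0$ and $p=0$. While $p<q$, apply the first rule that fits.

1. If $p$ is $N$-open towards $q$, move to a $(j(N)+1)$-rich position given by Lemma 4, and double $N$.
2. If $N>N_0$, halve $N$.
3. Make a unit move.

To see that Lemma 4 applies in rule 1, put $j=j(N)$. Then $a_j^2\sqrt{s_{j+1}}=a_j^{17}\le N<a_{j+1}^{17}\le a_j^{22}$. Openness and (R1) give $N^2\le n$, so $s_{j+1}\le n$. All three rules preserve the invariant. Rules 1 and 3 advance $p$, and rule 2 cannot repeat forever, so the procedure ends at $q$.

Consider the uses of rule 2 at one value $N$. They occur in at most $\lambda^{20}$ intervals of length $N^2$, by Lemma 3. Between two of them, rule 1 is used at $N/2$, and advances $p$ by at least $N^2/(16\lambda^2)$. So there are $O(\lambda^{22})$ such uses. Since $N\le2\sqrt n$ throughout, rule 2 is used $O(\lambda^{22}\log n)$ times in all. Rule 1 is used at most $\log n$ more times than rule 2, and each use costs at most $\lambda^{30}$ moves.

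Finally, Lemma 3 shows that rule 3 is used at most $\lambda^{20}N_0^2\le4\lambda^{258}$ times. ∎

**Theorem 1.** *The unambiguous grammar $G^*$ over $\{0,1\}$ satisfies*

$$h(n)=O(\log^{516}n)\qquad\text{and}\qquad\mathrm{size}(n)\ge2^{\,n-O(\log^{516}n)}.$$

*Proof.* Let $D=O(\log^{516}n)$ be the bound of Lemma 6. Take the least $k\ge\ell(D+2)$ such that 48 divides $n-k$. Moves that lead to $q$ depend only on the symbols before $q$. By Lemmas 1 and 6, all but a negligible fraction of the prefixes of $n-k$ bits have a residual shared with no other prefix. Hence $w(n,k)=(1-o(1))2^{n-k}$. ∎

Propagating before minimizing, as recommended in [9], does not help here. Let $C_1$ be a singleton, and choose $\langle0\rangle=0^\ell$ and $\langle1\rangle=1^\ell$. Every word ending in $0^\ell$ is a solution, and for large $n$ some solution ends in $1^\ell$. So no value is pruned.

## 4 What minimization saves for every unambiguous grammar

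We now show that no unambiguous grammar has the logarithmic horizon of Example 1. A residual is determined by the short parser stacks that the prefix can produce. We prove that for most prefixes this information has a short description.

Fix an unambiguous grammar. We may ignore the empty word, and assume Chomsky normal form with no useless nonterminals, since the usual conversion preserves unambiguity. Sentential forms then also have unique derivation trees. Constants in this section depend on the grammar.

For nonterminals $A,B$, let $R_{AB}=\{u\in\Sigma^*:A\Rightarrow^*uB\}$. This language has an unambiguous grammar: use $R_{AB}\to C\,R_{DB}$ for each production $A\to CD$, and $R_{BB}\to\varepsilon$.

A *shape* of depth $t$ consists of pairs $(A_0,B_0),\dots,(A_t,B_t)$ and productions $B_{i-1}\to A_iC_i$ for $1\le i\le t$. We require that $A_0$ is the start symbol and that every $R_{A_iB_i}$ is nonempty. The *stack* of the shape is $B_tC_t\cdots C_1$. A word $x$ *fits* the shape if

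$$x\in R_{A_0B_0}\cdots R_{A_tB_t}.$$

For a given shape, this factorization is unique, since two factorizations would give two trees for $xB_tC_t\cdots C_1$.

If $|y|=k\ge1$, then $xy\in L$ exactly when $x$ fits a shape of depth less than $k$ whose stack derives $y$. To find the shape, follow the path from the root to the first letter of $y$, and cut it at every step to the left child of a binary production.

For a language $R$, write $R(t)=|R\cap\Sigma^t|/d^t$ for its density. Call $(A,B)$ *light* if $\sum_tR_{AB}(t)<\infty$, and *heavy* otherwise.

**Lemma 7.** *There are constants $\nu\in(1,2)$ and $H$ with the following properties. Every light pair has $R_{AB}(t)=O(t^{-\nu})$. Every shape has at most $H$ heavy pairs, counted with repetition, and the convolution of their densities is uniformly $O(1)$.*

*Proof.* The series $f_{AB}(\xi)=\sum_tR_{AB}(t)\xi^t$ is algebraic, because $R_{AB}$ is unambiguous [3]. We use the following standard facts [6, Section VII.7]. An algebraic series converging in the unit disc has finitely many singularities $\zeta$ on the unit circle. At each, it has a Puiseux expansion in rational powers of $1-\xi/\zeta$. Its coefficients are $O(t^{-1-\alpha})$, where $\alpha$ is the least exponent outside $\{0,1,2,\dots\}$ in these expansions. If there is no such singularity, they decay exponentially.

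For a light pair, $f_{AB}$ is bounded in the disc. No exponent is then negative, so $\alpha>0$. This gives $\nu$.

For a heavy pair, $f_{AB}(\xi)\to\infty$ as $\xi\uparrow1$. So there is $\kappa>0$ with $f_{AB}(\xi)=\Omega((1-\xi)^{-\kappa})$ for all heavy pairs. By uniqueness of factorization, the product of the series of a shape has all its coefficients at most 1. It is therefore at most $1/(1-\xi)$. Letting $\xi\uparrow1$ shows that the shape has at most $1/\kappa$ heavy pairs.

Only finitely many sequences of heavy pairs can thus occur. For each, fix one shape in which it occurs and one word from each light factor of that shape. If these words have total length $t_0$, the same coefficient bound shows that the convolution of the heavy densities is at most $d^{t_0}$. ∎

Let $P_k$ be the set of concatenations of at most $k$ words from the languages of light pairs. Put $K_k=\sum_tP_k(t)$. The obvious bound on $K_k$ is exponential in $k$. We improve it by adapting Trapman's longest-edge argument for percolation [16], also presented in [2].

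**Lemma 8.** *There is $\theta\in(0,1)$ such that $K_k\le\exp(O(k^\theta))$.*

*Proof.* We have $K_0=1$. For $k\ge1$, put $Q=\sum_{i+j=k-1}K_iK_j$. A word in $P_k$ of length $t\ge1$ has a light factor of length at least $t/k$. This factor is preceded by a word of $P_i$ and followed by a word of $P_j$, for some $i+j=k-1$. By Lemma 7, $P_k(t)=O(Q(k/t)^\nu)$.

Use this bound for $t>kQ^{1/\nu}$, and $P_k(t)\le1$ otherwise. Summing gives $K_k\le ckQ^{1/\nu}$ for a constant $c$.

Choose $\theta\in(0,1)$ with $2^{1-\theta}<\nu$. If $\ln K_i\le Ei^\theta$ for all $i<k$, then concavity gives

$$\ln K_k\le\ln(ck^2)+\frac{2^{1-\theta}}\nu\,Ek^\theta.$$

For a large enough constant $E$, this is at most $Ek^\theta$ for every $k\ge1$. ∎

**Theorem 2.** *For every fixed unambiguous grammar over $d\ge2$ letters, there is $\delta>0$ such that $h(n)>\log^{1+\delta}n$ for all large $n$. Moreover, $\mathrm{size}(n)\le d^n/n^{2-o(1)}$.*

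*Proof.* Fix $k\ge1$ and $x\in\Sigma^{n-k}$. Call $(p,q,A,B)$ a *segment* of $x$ if $x[p,q)$ is the factor belonging to a pair $(A,B)$ when $x$ is factorized along some shape of depth less than $k$. The word $x$ fits such a shape exactly when some chain of segments from $0$ to $n-k$ carries its pairs. So the set of segments determines the residual.

We bound the expected number of segments of a uniformly random $x$. Given a segment, take a factorization that contains it. Keep that factor and all heavy factors. Merge the remaining runs of light factors into at most $H+2$ words of $P_k$, possibly empty. There are $O(1)$ choices for the sequence of kept pairs and for the place of the segment in it.

For each choice, the expected number of such factorizations is the convolution of the corresponding densities, evaluated at $n-k$. The heavy densities have convolution $O(1)$ by Lemma 7. Each merged run has total mass $K_k$. A kept light factor has total mass $O(1)$. So the expected number of segments is $O(K_k^{H+2})=\exp(O(k^\theta))$.

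There are $O(n^2)$ possible segments. For large $n$, there are thus at most $2^{n/2}$ sets of at most $n/(8\log n)$ segments. Markov's inequality bounds the number of prefixes that have more segments. Hence

$$w(n,k)\le2^{n/2}+d^{n-k}\exp(O(k^\theta))\,\frac{\log n}n.$$

Choose $\delta>0$ with $(1+\delta)\theta<1$. Then $w(n,k)\le d^{n-k}n^{-1+o(1)}$, uniformly for $k\le\log^{1+\delta}n$. This includes $k=0$, where $w\le2$, and proves the bound on $h(n)$.

For the size, the layers with $d^k\le n/2$ contribute $O(2^{n/2}\log n)$, by (1). The other layers with $k\le\log^{1+\delta}n$ contribute at most $d^nn^{-2+o(1)}$. The remaining layers contribute $O(d^{\,n-\log^{1+\delta}n})$. ∎

In particular, any context-free language with horizon $O(\log n)$ is inherently ambiguous.

## 5 Deterministic languages

A deterministic parser can pop an unbounded part of its stack between two letters. A short suffix can therefore reach deep into the prefix. Nevertheless, it cannot distinguish nearly as many prefixes as in Theorem 1.

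**Theorem 3.** *For every fixed deterministic context-free language over $d\ge2$ letters, there is $\beta<d$ such that $\mathrm{size}(n)=O(\beta^n)$. Moreover, $h(n)=\Omega(n)$.*

*Proof.* The language is accepted by a deterministic pushdown automaton in which every $\varepsilon$-move pops the stack [1]. We regroup its stack into *cells*. When it reads a letter and replaces its top symbol by a word, we push one cell. This cell holds that word, the new state, and the number of symbols still present in the cell below. The finite control records the number still present in the top cell, and whether an accepting state has been seen since the last letter. It also carries out the $\varepsilon$-moves that do not exhaust a cell, and enters a rejecting sink if a letter cannot be read.

We obtain a machine with finitely many states and cell types. Its state and top cell determine whether it pops that cell without reading, or reads a letter and pushes one cell. Each cell records the state just after it was pushed. The bottom cell records the initial state and is never popped. After the input, the machine pops as long as it can, and its state and top cell then decide acceptance.

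*Stacks as paths.* Form a graph on the cell types. It has an edge $v\to v'$ if some input, read just after $v$ is pushed, ends by pushing $v'$ directly on that same cell. The weight of the edge is the length of a shortest such input. The stack just after reading $n-k$ letters is a path of weight at most $n-k$, and it determines the residual.

Concatenating fixed shortest inputs builds any given path. By determinism, there are at most $d^t$ paths of weight $t$ from any vertex.

*Summarizing a stack.* Associate each edge with the cell at its head. A path $\pi$ defines a partial map $f_\pi$ on states, which describes popping all its cells without reading. In each strongly connected component that has an edge, choose a nonempty path $\sigma$ for which the image of $f_\sigma$ is smallest.

If $\pi\sigma$ is a path in the component, then $f_\pi$ is defined on the whole image of $f_\sigma$. Otherwise $f_{\pi\sigma}=f_\pi\circ f_\sigma$ would have a smaller image. So once the machine pops a copy of $\sigma$ without reading, it also pops the rest of the path in that component without reading.

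A stack consists of boundedly many stretches inside components, joined by single edges. In each stretch, mark edge-disjoint copies of $\sigma$ greedily from the top. If there are at least $k+1$, replace the part $\pi$ of the stretch below the $(k+1)$st copy by its map $f_\pi$. Call the result the *summary* of the stack.

The summary determines the residual. To see this, charge each of the remaining $k$ letters to the highest original cell still present when it is read. If the machine reaches a replaced part, one of the $k+1$ copies above it has received no charge. That copy was popped without reading. Hence the replaced part is also popped without reading, and $f_\pi$ describes its effect.

*Counting summaries.* Subdivide the weighted edges into unit edges. Each component then has spectral radius at most $d$. Forbidding a path in a strongly connected graph strictly lowers the exponential growth rate of its paths, by the Perron–Frobenius theorem [10, Section 4.4]. So there is $\beta_0\in(1,d)$ such that, in every component, the sum of $\beta_0^{-\mathrm{weight}(\pi)}$ over the paths $\pi$ avoiding $\sigma$ is finite.

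A summary consists of $O(k+1)$ such paths, $O(k+1)$ marked copies, and $O(1)$ further bits. The sum of $\beta_0^{-\mathrm{weight}}$ over all summaries, counting only their retained edges, is therefore at most $c^{k+1}$ for a constant $c$. The summaries that occur have weight at most $n-k$, so

$$w(n,k)\le c^{k+1}\beta_0^{\,n-k}.$$

For a small enough $\epsilon>0$, this is exponentially smaller than $d^{(1-\epsilon)n}$ whenever $k\le\epsilon n$. For $k>\epsilon n$, (1) gives $w(n,k)\le d^{(1-\epsilon)n}$. Both claims follow. ∎

*Example 2.* No single $\beta<2$ works for all deterministic binary languages. Consider the words $u_1\cdots u_r\,0^b\,0^j1\,u_{r-j}\,v$, where each $u_i$ is a nonzero block of $b$ bits, $0\le j<r$, and $v$ is arbitrary. A deterministic automaton pushes the blocks, pops $j$ of them, and compares. For $r=\lfloor(n-2b)/(b+1)\rfloor$, the $(2^b-1)^r$ prefixes $u_1\cdots u_r0^b$ have distinct residuals. The base $(2^b-1)^{1/(b+1)}$ tends to 2 as $b$ grows. This is a bound of the kind already given in [7].

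## 6 Other related work

Shallit and Breitbart [15] studied *automaticity*, the size of the smallest DFA that agrees with a language on all words of length at most $n$. Automaticity is at least $w(n,k)$. Theorem 1 therefore also strengthens the bound of Glaister and Shallit [7], using one language instead of a family, and an unambiguous one.

Katsirelos, Maneth, Narodytska and Walsh [8] showed that detecting disentailment for deterministic or unambiguous grammars is as hard as general context-free parsing. Our results show that these restrictions do matter for the minimized automaton. Mengel and Vinall-Smeeth [11] separated the sizes of ambiguous and unambiguous grammars for finite languages. There the grammar varies with the length, whereas ours is fixed. Proving inherent ambiguity through algebraic generating functions is the method of Flajolet [5]. Theorem 2 applies such functions to the pieces of a partial parse.

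In long-range percolation on a line, two points at distance $t$ are joined independently with probability about $t^{-\nu}$. For $1<\nu<2$, Biskup [2] proved that an interval of length $n$ has diameter $(\log n)^{\Delta+o(1)}$ with $\Delta>1$. Trapman [16] gave the bound on the growth of balls that Lemma 8 follows. This picture guided Section 3, including the idea of doubling the number of moves while raising the scale to a power. The diameter theorem itself does not apply, because our jumps are directed and are strongly dependent functions of one word.

## 7 Conclusions

We have bounded what reformulation into a DFA can achieve for a fixed grammar and variable order. The guarantee depends on how the language can be parsed. In the table, the examples are over a binary alphabet.

| Class | Horizon of every language | Horizon of some language |
|---|---|---|
| Deterministic | $\Omega(n)$ | at most $\epsilon n$, for any chosen $\epsilon>0$, is not claimed; trivially at most $n$ |
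| Unambiguous | more than $\log^{1+\delta}n$, for some $\delta>0$ | $O(\log^{516}n)$ |
| Context-free | $\Omega(\log n)$ | $O(\log n)$ |

Determinism guarantees an exponential saving over the prefix tree. Unambiguity guarantees a factor $n^{2-o(1)}$, and for one grammar the saving is at most quasi-polynomial. We leave two questions open. Can the exponent of the horizon be made arbitrarily close to 1 with unambiguous grammars? Is the total saving for an unambiguous grammar always superpolynomial?
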